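# The exact cost of weak recurrence in drift estimation for a one-dimensional diffusion with path-dependent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $dX_s=b(X_s)\,ds+\sigma_s\,dW_s$ be observed on $[0,t]$, where $\sigma$ is adapted with values in $[\sigma_0,\sigma_1]$, $0<\sigma_0<\sigma_1$, and $yb(y)\le-\gamma<0$ for large $|y|$. The drift is estimated on a compact interval, in the empirical norm. For $\sigma_s=\sigma(X_s)$, Löcherbach, Loukianova and Loukianov proved an oracle inequality with remainder $O(1/t)$ when $2\gamma>31\sigma_1^2$. We find the best remainder that any estimator can achieve uniformly over adapted volatilities, for standard increasing families of models such as dyadic piecewise polynomials of a fixed positive degree. It is $O(1/t)$ if $2\gamma>\sigma_1^2$. Up to a factor arbitrarily close to one, it is $2\sigma_1^2\,t^{-1}\log\log\log t$ if $2\gamma=\sigma_1^2$ and $2\sigma_1^2\,t^{-1}\log\log t$ if $2\gamma<\sigma_1^2$. The lower bound uses one unknown parameter and one switch of the volatility, at a known stopping time. For the original truncated estimator, the number 31 can be replaced by 1, and by no smaller number even when the volatility is constant.

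**Key words:** diffusion process, model selection, minimax lower bound, uncertain volatility, local time, self-normalized martingales.

## 1 Introduction

Consider a real process satisfying
$$dX_s=b(X_s)\,ds+\sigma_s\,dW_s,\qquad X_0=x\in K=[0,1],\tag{1.1}$$
with $W$ a Brownian motion and $\sigma_0\le\sigma_s\le\sigma_1$. The path is observed up to a fixed time $t$. The target is $b_K=b1_K$, and the loss is measured by $\|f\|_t^2=t^{-1}\int_0^tf^2(X_s)\,ds$.

Löcherbach, Loukianova and Loukianov (2011), cited below as [LLL], treat the case $\sigma_s=\sigma(X_s)$. They select among linear spaces $S_m$ of dimensions $D_m$ and obtain an inequality of the form
$$E\|\hat b-b_K\|_t^2\le C\inf_m\Big(\|b_m-b_K\|^2+\frac{D_m}{t}\Big)+\frac{r_t}{t},\tag{1.2}$$
where $b_m$ is the projection of $b_K$ on $S_m$ in $L^2(K)$ and $r_t$ is bounded. Their recurrence assumption is $yb(y)\le-\gamma$ for large $|y|$, with $2\gamma>31\sigma_1^2$. It is much weaker than those of Dalalyan (2005) and Comte et al. (2007). Without ergodicity, Spokoiny (2000) obtains pointwise bounds up to an iterated logarithm, and Oga and Koike (2021, Lemma 4.2) bound the empirical risk by covering numbers.

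We ask how small $\gamma$ may be in (1.2), and what is lost below the threshold. The estimator of [LLL] uses the volatility only through $\sigma_1$, so it is natural to let $\sigma$ be any adapted process with values in $[\sigma_0,\sigma_1]$. This is the uncertain volatility model of Avellaneda et al. (1995). The answer is expressed through
$$\Lambda_t=\int_0^{\sqrt t}(1\vee y)^{-2\gamma/\sigma_1^2}\,dy .$$

Suppose that $\sigma_0<\sigma_1$ and that a model of bounded dimension contains a fixed non-zero Lipschitz function vanishing at $0$ and $1$. We first show that every estimator has $r_t\ge(2-o(1))\sigma_1^2\log\log\Lambda_t$ as $\Lambda_t\to\infty$, with $\gamma$ bounded away from zero. We then show that, for increasing models, a penalized ridge estimator achieves $(2+\varepsilon)\sigma_1^2\log\log(3\Lambda_t)$, with $C$ depending on $\varepsilon$. There are thus three regimes.

| | $\Lambda_t$ | best $r_t$ |
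|---|---|---|
| $2\gamma>\sigma_1^2$ | at most $2\gamma/(2\gamma-\sigma_1^2)$ | bounded |
| $2\gamma=\sigma_1^2$ | $1+\frac12\log t$ | $2\sigma_1^2\log\log\log t$ |
| $0<2\gamma<\sigma_1^2$ | of order $t^{1/2-\gamma/\sigma_1^2}$ | $2\sigma_1^2\log\log t$ |

Path dependence is essential for this lower bound (remark 7.1). Inside the Markov model of [LLL], we locate the threshold for their own estimator. It satisfies (1.2) with bounded $r_t$ when $2\gamma>\sigma_1^2$, and it needs $r_t$ of order $t^{1/2-\gamma/\sigma_1^2}$ when $2\gamma<\sigma_1^2$. We do not optimize the constant $C$.

The mechanism of the lower bound is as follows. By raising the volatility far from $K$, one can in effect stop the experiment at any amount of information between $t/\Lambda_t$ and $\Lambda_t^c\,t/\Lambda_t$, for some $c>0$. This range contains about $\log\Lambda_t$ scales. With high probability, on one of them the data lie halfway between two well separated values of the parameter.

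Iterated logarithms are familiar in sequential analysis, see Farrell (1964) and Shin et al. (2021). Duchi and Haque (2024) prove a lower bound of this order, up to constants, for estimators that must be accurate at all times. We borrow from them the idea of placing one test on each of many scales. Here the horizon is deterministic, the stopping rule is known and the same for all parameters, and the constant is exact.

The upper bound uses the method of mixtures of de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011). For general adapted designs, that method multiplies the dimension by a logarithm, which cannot be avoided (Lattimore, 2023). Whitehouse et al. (2023) and Chen et al. (2026) give related bounds. In our setting the *shape* of the local time on $K$ has bounded entropy, so only its overall *level* has to be paid for. This is why $r_t$ does not depend on the dimension. No regeneration is used.

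Section 2 states the assumptions. Section 3 contains the lower bounds for all estimators, and section 4 the results on model selection. Local time estimates are gathered in section 5, and sections 6 and 7 complete the proofs.

## 2 Model assumptions

Fix $M_0\ge1$, $b_0>0$, $0<\sigma_0\le\sigma_1$ and $0<\gamma\le b_0M_0$. For larger $\gamma$ the class below is empty. We always take $t\ge1$.

**Assumption 2.1**

1. The function $b$ is locally Lipschitz with at most linear growth. Moreover $|b|\le b_0$ on $[-M_0,M_0]$, and $yb(y)\le-\gamma$ for $|y|\ge M_0$.
2. The process $\sigma$ is progressively measurable and $\sigma_0\le\sigma_s\le\sigma_1$.

**Assumption 2.2** The models $S_m$ form a finite collection of subspaces of $L^2(K)$, which may depend on $t$. Their dimensions satisfy $1\le D_m<\infty$ and $\sum_me^{-D_m}\le\Sigma$.

We need no bound on the dimensions, no comparison with the supremum norm and no localized basis. In particular trigonometric spaces, which [LLL] exclude, are allowed. The models are called *increasing* if they are totally ordered by inclusion.

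Functions on $K$ are extended by zero, and $\|\cdot\|$ is the norm of $L^2(K)$. Let $L^y=L_t^y$ be the semimartingale local time of $X$. It is continuous in $y$, because $X$ spends no time at any point (Revuz and Yor, 1999, Theorem VI.1.7). The occupation formula gives
$$\sigma_1^{-2}\int f^2L\,dy\le t\|f\|_t^2\le\sigma_0^{-2}\int f^2L\,dy.\tag{2.1}$$
We write $\nu(f)=\int_0^tf(X_s)\sigma_s\,dW_s$. Its bracket is $\int f^2L\,dy$.

Put $\Lambda_t(\alpha)=\int_0^{\sqrt t}(1\vee y)^{-\alpha}dy$, so that $\Lambda_t=\Lambda_t(2\gamma/\sigma_1^2)\in[1,\sqrt t]$. Constants $c,C$ may depend on $M_0,b_0,\sigma_0,\sigma_1$, and on $\Sigma,\varepsilon,g$ where these occur. Unless stated otherwise they do not depend on $t,\gamma,x,b$ or $\sigma$.

### 2.1 The example used for the lower bounds

Suppose $M_0>1$. Let $g\ne0$ be a Lipschitz function vanishing outside $K$, with $|g|\le1$. One may take $g(y)=\min(y,1-y)$ on $K$ for dyadic piecewise polynomials of positive degree, and $g(y)=\sin2\pi y$ on $K$ for trigonometric spaces.

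Let $b^*$ equal $0$ on $[-1,1]$ and $-\gamma/y$ for $|y|\ge M_0$. Let $\sigma^-$ equal $\sigma_1$ on $[-1,1]$ and $\sigma_0$ for $|y|\ge M_0$. Interpolate both linearly in between. The drifts
$$b_\vartheta=b^*+\vartheta g,\qquad|\vartheta|\le b_0,$$
satisfy assumption 2.1.

A *switching rule* lets $\sigma_s$ alternate between $\sigma^-(X_s)$ and the constant $\sigma_1$. The switches occur at stopping times of the observed path which do not depend on $\vartheta$, with finitely many in any bounded interval. Solving (1.1) from one switch to the next gives a unique solution, with law $P_\vartheta$. On $K$ the volatility always equals $\sigma_1$. Put
$$Y_s=\sigma_1^{-2}\int_0^sg(X_u)\,dX_u,\qquad V_s=\sigma_1^{-2}\int_0^sg^2(X_u)\,du .$$
By Itô's formula, $Y$ is a functional of the path that does not depend on $\vartheta$. Under $P_\vartheta$, the process $Y-\vartheta V$ is a martingale with bracket $V$. For observation on $[0,t]$, Girsanov's theorem gives
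$$\frac{dP_{c+e}}{dP_{c-e}}=\exp\{2e(Y_t-cV_t)\}.\tag{2.2}$$

## 3 Non-adaptive drift estimation

In this section the statistician knows $b^*$, $g$ and the switching rule. Only $\vartheta$ is unknown. An estimator $\bar b$ is any function on $K$ depending measurably on the observed path.

**Theorem 3.1** *Suppose $M_0>1$ and $\sigma_0<\sigma_1$. Given $\varepsilon>0$ and $\gamma_0>0$, there is $\Lambda^*$ with the following property. Whenever $\gamma\ge\gamma_0$ and $\Lambda_t\ge\Lambda^*$, there is a switching rule with at most one switch such that*
$$\inf_{\bar b}\sup_{|\vartheta|\le b_0}E_\vartheta\|\bar b-\vartheta g\|_t^2\ge(2-\varepsilon)\,\sigma_1^2\,\frac{\log\log\Lambda_t}{t}.$$

**Proof** Fix $\delta\in(0,1/2)$. All limits are taken as $\Lambda_t\to\infty$, and are uniform in $\gamma\ge\gamma_0$ and in the parameter. Put
$$\lambda=2(1-\delta)\log\log\Lambda_t,\qquad k=\lceil e^{(1+\delta)\lambda/2}\rceil,\qquad n_i=\lambda^{4i}\frac t{\Lambda_t},\qquad d_i=\sqrt{\lambda/n_i}\quad(i\ge0).$$
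Then $n_0\ge\Lambda_t\to\infty$ and $d_{i+1}=d_i/\lambda^2$. Since $k\sim(\log\Lambda_t)^{1-\delta^2}$, we have
$$\lambda^{4k}=\Lambda_t^{o(1)}.\tag{3.1}$$

For $\omega\in\{-1,1\}^k$ let $\vartheta=\sum_{j=1}^k\omega_jd_j$, which tends to zero. For $1\le i\le k$ write
$$\vartheta=c_i+e_i,\qquad c_i=\sum_{j<i}\omega_jd_j,\qquad e_i=\sum_{j\ge i}\omega_jd_j .$$
Let $\mathcal C_i$ be the set of possible values of $c_i$. For large $\lambda$,
$$\big||e_i|/d_i-1\big|\le2\lambda^{-2},\qquad\text{and distinct points of }\mathcal C_i\text{ are at least }\lambda^2d_i\text{ apart}.\tag{3.2}$$

Let $T_i=\inf\{s:V_s=n_i\}$. Call the level $i\in\{1,\dots,k\}$ *ambiguous* if
$$|Y_{T_i}-cn_i|\le\delta/d_i\quad\text{for some }c\in\mathcal C_i.\tag{3.3}$$
Let $\tau$ be $T_i$ for the first ambiguous level, and $\tau=\infty$ if there is none. The rule is $\sigma_s=\sigma^-(X_s)$ for $s<\tau$ and $\sigma_s=\sigma_1$ for $s\ge\tau$.

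Up to time $\tau$, the process coincides with the recurrent diffusion that never switches. Steps 1 and 2 concern that diffusion.

*Step 1: all levels are reached before time $t$.* There is $\eta\in(0,1]$, depending on $\gamma_0,\sigma_0,\sigma_1$, such that $2\gamma/\sigma_0^2\ge2\gamma/\sigma_1^2+2\eta$. By Hölder's inequality, $\Lambda_t(\alpha)$ is log-convex in $\alpha$. It is also nonincreasing, and at most $2$ for $\alpha\ge2$. Hence $\Lambda_t(2\gamma/\sigma_0^2)\le2\Lambda_t^{1-\eta}$.

Since $V_t\ge c\inf_KL$, proposition 5.2 with $\bar\sigma=\sigma_0$ gives
$$P_\vartheta(T_k>t)\le C\lambda^{4k}\Lambda_t^{-\eta}+Ce^{-cn_k}.$$
This tends to zero by (3.1).

*Step 2: some level is ambiguous.* By time change, $Y_s=\vartheta V_s+B_{V_s}$ for a Brownian motion $B$. Put $\xi_i=B_{n_i}/\sqrt{n_i}$. Then
$$\xi_i=\lambda^{-2}\xi_{i-1}+(1-\lambda^{-4})^{1/2}\zeta_i,$$
where $\zeta_i$ is standard normal and independent of $\xi_0,\dots,\xi_{i-1}$. The event $F=\{\max_{0\le i\le k}|\xi_i|\le\lambda\}$ has probability at least $1-2(k+1)e^{-\lambda^2/2}$, which tends to one.

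Inequality (3.3) with $c=c_i$ reads $|\xi_i+e_i\sqrt{n_i}|\le\delta/\sqrt\lambda$. Suppose $|\xi_{i-1}|\le\lambda$. Then this asks $\zeta_i$ to lie in an interval of length at least $2\delta/\sqrt\lambda$, which is contained in $[-\sqrt\lambda-1,\sqrt\lambda+1]$ by (3.2). The conditional probability of this is at least
$$p=2\delta(2\pi\lambda)^{-1/2}e^{-(\sqrt\lambda+1)^2/2}.$$
So $F$ holds with no ambiguous level with probability at most $(1-p)^k$. This tends to zero because $kp\to\infty$.

On $F$, no $c\ne c_i$ in $\mathcal C_i$ can satisfy (3.3). Indeed (3.2) gives, for such $c$,
$$|Y_{T_i}-cn_i|\ge n_id_i(\lambda^2-2-\sqrt\lambda)>\delta/d_i .$$

*Step 3: the ambiguity survives until time $t$.* We return to the switched process and work on $\{\tau\le t\}$, where $X_\tau\in K$. Let $\Delta V$ and $\Delta U$ be the increments of $V$ and of $U=Y-\vartheta V$ on $[\tau,t]$. Proposition 5.3, applied from time $\tau$, gives
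$$E_\vartheta[(\Delta U)^2;\tau\le t]=E_\vartheta[\Delta V;\tau\le t]\le Cn_0 .$$
If $\tau=T_i$, the increment of $d_i(Y-c_iV)$ on $[\tau,t]$ is at most $2d_1^2\Delta V+d_1|\Delta U|$ in absolute value. This tends to zero in probability, since $d_1^2n_0=\lambda^{-3}$.

Define the events
$$G_i(c)=\{\tau=T_i\le t,\ |Y_t-cV_t|\le2\delta/d_i\},$$
which are disjoint for different $i$. The three steps show that
$$\sum_{i=1}^kP_\vartheta(G_i(c_i))\to1.\tag{3.4}$$

*Step 4: the risk.* Consider the truncated loss
$$\ell(\vartheta)=\min\Big\{2,\ \frac{t\|\bar b-\vartheta g\|_t^2}{\sigma_1^2\lambda}\Big\}.$$
Fix $i$. Changing the signs of $\omega_i,\dots,\omega_k$ is an involution that maps $\vartheta=c_i+e_i$ to $\vartheta'=c_i-e_i$. It leaves $G=G_i(c_i)$ unchanged. On $G$,
$$t\|\bar b-\vartheta g\|_t^2+t\|\bar b-\vartheta'g\|_t^2\ge2e_i^2\sigma_1^2V_t\ge2(1-\delta)\sigma_1^2\lambda,$$
so $\ell(\vartheta)+\ell(\vartheta')\ge2(1-\delta)$. By (2.2) and (3.2), the likelihood ratio of $P_\vartheta$ and $P_{\vartheta'}$ lies in $[e^{-5\delta},e^{5\delta}]$ on $G$. Therefore
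$$E_\vartheta[\ell(\vartheta);G]+E_{\vartheta'}[\ell(\vartheta');G]\ge(1-\delta)e^{-5\delta}\{P_\vartheta(G)+P_{\vartheta'}(G)\}.$$
Averaging over $\omega$, summing over $i$ and using (3.4), we obtain
$$2^{-k}\sum_\omega E_\vartheta\,\ell(\vartheta)\ge(1-\delta)e^{-5\delta}(1-o(1)).\tag{3.5}$$
It remains to take $\delta$ small. •

The loss in (3.5) is truncated, so the lower bound is not caused by rare events. The rule above depends on $t$. The next result shows that neither the rule nor the bad parameter has to.

**Theorem 3.2** *Suppose $M_0>1$, $\sigma_0<\sigma_1$ and $0<2\gamma\le\sigma_1^2$. There is one switching rule such that, for every family of estimators $(\bar b_t)_{t\ge1}$, some $\vartheta\in[-b_0,b_0]$ satisfies*
$$\limsup_{t\to\infty}\frac{t\,E_\vartheta\|\bar b_t-\vartheta g\|_t^2}{\log\log\Lambda_t}\ge2\sigma_1^2 .$$

**Proof** Here $\Lambda_t\to\infty$ as $t\to\infty$. We repeat the construction in stages $j=1,2,\dots$, with $\delta_j=1/(j+2)$ and horizons $t_j\uparrow\infty$.

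Suppose the rule has been defined up to time $t'=t_{j-1}$, where $t_0=0$. Let $\mathcal C$ be the finite set of signed sums of all the numbers $d_i$ used in the earlier stages. For a large horizon $t$, we modify the preceding construction in two ways.

- The parameter is $\vartheta=c+\sum_{i\le k}\omega_id_i+\rho$, with $c\in\mathcal C$ and $|\rho|\le d_{k+1}$. We include $c$ in $c_i$ and $\rho$ in $e_i$.
- The volatility follows the old rule until $t'$. It then equals $\sigma^-(X_s)$ until $\tau\wedge t$, and $\sigma_1$ from $\tau\wedge t$ to $t$.

For large $t$ we have $V_{t'}\le t'/\sigma_1^2<n_0$, so all the $T_i$ exceed $t'$. Distinct points of $\mathcal C$ are then more than $2d_0$ apart, so (3.2) still holds. Steps 2 and 3 are unchanged.

In Step 1, apply proposition 5.2 with horizon $t/2$ from the first visit to $K$ after $t'$. That visit occurs before $t/2$ with probability tending to one, uniformly in $\vartheta$. Indeed the laws of $X_{t'}$ are tight, the coefficients being bounded, and outside $K$ the recurrent dynamics do not depend on $\vartheta$.

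Choose $t_j\ge t'+1$ so large that the sum in (3.4) is at least $1-\delta_j$ for all such $\vartheta$. We also require that $\sum_{i=1}^kd_i$ be at most $2^{-j}$ times the smallest of $b_0$ and the numbers $d_{k+1}$ of the earlier stages.

Let $\Pi$ be the law of $\vartheta$ when the signs of all stages are independent and uniform. Then $|\vartheta|\le b_0$, and at each stage the later stages contribute an admissible $\rho$. In Step 4, change all the later signs as well; this preserves $\Pi$. For the truncated loss $\ell_j$ at time $t_j$ we get
$$\int E_\vartheta\,\ell_j(\vartheta)\,\Pi(d\vartheta)\ge(1-\delta_j)^2e^{-5\delta_j}\to1 .$$
Since $\ell_j\le2$, Fatou's lemma gives $\int\limsup_jE_\vartheta\ell_j(\vartheta)\,d\Pi\ge1$. Hence the upper limit is at least $1$ for some $\vartheta$. •

## 4 Adaptive drift estimation

Let
$$\Gamma_t(h)=\|h\|_t^2-\frac2t\int_0^th(X_s)\,dX_s,\qquad \mathrm{pen}(m)\ge\chi\sigma_1^2\frac{D_m}t .$$
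We study two estimators.

- The *ridge estimator* $\tilde b$ minimizes $\Gamma_t(h)+\|h\|^2/(\sigma_1^2t)+\mathrm{pen}(m)$ over $m$ and $h\in S_m$.
- The *truncated estimator* $\hat b$ is that of [LLL]. It requires that one model $\mathcal S$ contain all the others. It minimizes $\Gamma_t(h)+\mathrm{pen}(m)$ on the event
$$A_t=\{\|h\|_t^2\ge t^{-1/2}\|h\|^2\text{ for all }h\in\mathcal S\},$$
and it equals $0$ on $A_t^c$.

**Theorem 4.1** *Grant assumptions 2.1 and 2.2. Put $c_*=2$ if the models are increasing, and $c_*=8$ otherwise.*

*(a) For every $\varepsilon>0$ there is $\chi$, depending only on $\varepsilon$, such that for all $t\ge1$,*
$$E\|\tilde b-b_K\|_t^2\le C\inf_m\big(\|b_m-b_K\|^2+\mathrm{pen}(m)\big)+(c_*+\varepsilon)\,\sigma_1^2\,\frac{\log\log(3\Lambda_t)}t .$$

*(b) There is a universal $\chi$ such that for all $t\ge1\vee\sigma_1^{-4}$,*
$$E\|\hat b-b_K\|_t^2\le C\inf_m\big(\|b_m-b_K\|^2+\mathrm{pen}(m)\big)+C\,\frac{\Lambda_t}t .$$

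*(c) Suppose $M_0>1$ and $0<2\gamma<\sigma_1^2$. Take $\sigma\equiv\sigma_1$ and $b=b^*+b_0g$. There is $c>0$, possibly depending on $\gamma$, such that for all large $t$, all models and all penalties,*
$$E\|\hat b-b_K\|_t^2\ge c\,t^{-1/2-\gamma/\sigma_1^2}.$$

By (b), Theorem 4.1 of [LLL] holds with 31 replaced by 1, up to the values of the constants. The bound in (c) is of order $\Lambda_t/t$. Hence no number below 1 will do, as soon as $g$ belongs to a model with penalty $O(1/t)$.

Let $\mathcal R_t$ be the minimax value of $tE\|\bar b-b_K\|_t^2$ over all $(b,\sigma)$ satisfying assumption 2.1 with $b_K\in\mathbb Rg$. Theorem 3.1 and part (a), applied to the single model $\mathbb Rg$, give the following.

**Corollary 4.2** *Suppose $M_0>1$ and $\sigma_0<\sigma_1$. As $\Lambda_t\to\infty$, uniformly in $\gamma\ge\gamma_0>0$,*
$$\mathcal R_t=(2+o(1))\,\sigma_1^2\log\log\Lambda_t .$$
*Moreover $\sup_t\mathcal R_t$ is finite if and only if $2\gamma>\sigma_1^2$. It is equivalent to $2\sigma_1^2\log\log\frac1{2\gamma-\sigma_1^2}$ as $2\gamma\downarrow\sigma_1^2$.*

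If $g$ lies in a model of bounded dimension, any inequality (1.2) that is uniform under assumption 2.1 has $r_t\ge\mathcal R_t-O(1)$. Together with (a), this gives the table of the introduction.

The proof of theorem 4.1 rests on the next proposition, which is proved in section 7. For a finite-dimensional space $S\subset L^2(K)$, put
$$Q(S)=\sup_{f\in S\setminus\{0\}}\frac{\nu(f)^2}{\int f^2(1+L)\,dy}.$$

**Proposition 4.3** *Grant assumptions 2.1 and 2.2. Fix $m$ and $\varepsilon\in(0,1]$, and put $c_\varepsilon=4+2\log(1+e^2/\varepsilon)$. There is a random variable $H\ge0$ such that, almost surely, for all $n$,*
$$Q(S_m+S_n)\le c_\varepsilon(D_m+D_n)+2(1+\varepsilon)H,$$
*and $EH\le(1+\varepsilon)\log\log(3\Lambda_t)+C$.*

**Proof of theorem 4.1** We begin with (a). Fix $m$ and $\varepsilon\le1/2$. Let $\hat m$ be the selected index, and put $r=\sigma_1^{-2}$ and $P_n=t\,\mathrm{pen}(n)$. Define
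$$\Psi(h)=t\Gamma_t(h)+r\|h\|^2,\qquad N(u)^2=t\|u\|_t^2+r\|u\|^2,\qquad B^2=t\|b_m-b_K\|_t^2+r\|b_m\|^2 .$$
Then $\Psi(b_m+u)=\Psi(b_m)+N(u)^2-2\phi(u)$, where
$$\phi(u)=\nu(u)-t\langle u,b_m-b_K\rangle_t-r\langle u,b_m\rangle .$$
Let $A$ be the norm of the linear form $\phi$ on $S_m+S_{\hat m}$, with respect to $N$. By (2.1), $\int u^2(1+L)\le\sigma_1^2N(u)^2$. The Cauchy–Schwarz inequality then gives
$$A\le\sigma_1Q(S_m+S_{\hat m})^{1/2}+B.\tag{4.1}$$

For $u=\tilde b-b_m$, the definition of $\tilde b$ gives $N(u)^2-2AN(u)\le P_m-P_{\hat m}$. It follows that
$$P_{\hat m}\le A^2+P_m,\qquad N(u)\le2A+\sqrt{P_m}.\tag{4.2}$$

For increasing models the factor $2$ can be removed. Let $h^*$ minimize $\Psi$ on $S_m+S_{\hat m}$, so that $N(h^*-b_m)=A$. If $S_m\subset S_{\hat m}$, then $\tilde b=h^*$. If $S_{\hat m}\subset S_m$, then $N(\tilde b-h^*)^2=\Psi(\tilde b)-\Psi(h^*)\le P_m$. Thus, for both values of $c_*$,
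$$\sqrt t\,\|\tilde b-b_K\|_t\le\sqrt{c_*/2}\;A+\sqrt{P_m}+B.\tag{4.3}$$

Take $\chi=4c_\varepsilon/\varepsilon$. By (4.1) and proposition 4.3,
$$A^2\le\varepsilon(P_m+P_{\hat m})+2(1+\varepsilon)^2\sigma_1^2H+(1+1/\varepsilon)B^2 .$$
The first inequality in (4.2) turns this into
$$(1-\varepsilon)A^2\le2(1+\varepsilon)^2\sigma_1^2H+C(B^2+P_m).$$
Inserting this in (4.3) gives
$$t\|\tilde b-b_K\|_t^2\le c_*\frac{(1+\varepsilon)^3}{1-\varepsilon}\,\sigma_1^2H+C(B^2+P_m).$$
By (2.1) and proposition 5.1 (i), $EB^2\le Ct\|b_m-b_K\|^2+C$. Additive constants are absorbed by $P_m\ge\chi\sigma_1^2$. Taking expectations and renaming $\varepsilon$ proves (a).

For (b), work on $A_t$ with $r=0$ and $\varepsilon=1/2$. For $u\in\mathcal S$ and $t\ge\sigma_1^{-4}$,
$$\int u^2(1+L)\le(t^{-1/2}+\sigma_1^2)\,t\|u\|_t^2\le2\sigma_1^2N(u)^2 .$$
So (4.1) holds with $2Q$ in place of $Q$, and our choice of $\chi$ allows for this factor. The same computation gives
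$$t\|\hat b-b_K\|_t^2\,1_{A_t}\le C(H+B^2+P_m),$$
and $EH\le C\Lambda_t$. The risk on $A_t^c$ and part (c) are treated in section 6. •

## 5 Probabilistic tools

### 5.1 Comparing local times at different points

**Proposition 5.1** *Under assumption 2.1 the following hold.*

*(i) $EL^y\le Ct$ for all $y\in K$.*

*(ii) For each $\varepsilon\in(0,1]$ there is a random integer $J\ge0$ with $E2^J\le C$, such that $\log(1+L)$ has oscillation at most $\varepsilon$ on every closed dyadic subinterval of $K$ of length $2^{-J}$.*

*(iii) There is $C_0\ge1$ such that for all $a\ge1$, with probability at least $1-Ce^{-a}$,*
$$\sup_K(a+L)\le C_0\inf_K(a+L).$$

**Proof** Let $I=[y,z]\subset K$ and $\varphi(u)=(u-y)^+-(u-z)^+$, so that $0\le\varphi\le|I|$. Tanaka's formula gives
$$\tfrac12(L^y-L^z)=\varphi(X_t)-\varphi(x)-\int_0^t(b1_I)(X_s)\,ds-\nu(1_I).\tag{5.1}$$
Hence $|EL^y-EL^z|\le2+2b_0t$. Since $\int_KL\le\sigma_1^2t$, (i) follows, as in Proposition 5.1 of [LLL].

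Fix $a\ge1$. For a dyadic interval $I$ put
$$\xi_I=\frac{\sqrt{a|I|}\;|\nu(1_I)|}{a|I|+\int_IL},\qquad\Xi=\sup_I|I|^{1/4}\xi_I .$$
A continuous local martingale $U$ starting at $0$ satisfies $P(U_t\ge p+q\langle U\rangle_t)\le e^{-2pq}$ for $p,q>0$, because $\exp(2qU-2q^2\langle U\rangle)$ is a supermartingale. Thus $P(\xi_I\ge u)\le2e^{-2u^2}$. For $u\ge1$ it follows that
$$P(\Xi>u)\le\sum_{j\ge0}2^{j+1}\exp(-2u^22^{j/2})\le Ce^{-u^2}.$$

The time integral in (5.1) is at most $b_0\sigma_0^{-2}\int_IL$ in absolute value. So, for every dyadic $I=[y,z]$,
$$|L^y-L^z|\le C(1+\Xi/\sqrt a)\,|I|^{1/4}\sup_I(a+L).$$
Any dyadic point of $I$ is reached from $y$ by crossing at most one dyadic subinterval of $I$ of each generation. Summing a geometric series and using the continuity of $L$, we get
$$\operatorname{osc}_IL\le C_1(1+\Xi/\sqrt a)\,|I|^{1/4}\sup_I(a+L).$$

Let $J$ be the least nonnegative integer with $C_1(1+\Xi/\sqrt a)2^{-J/4}\le1-e^{-\varepsilon}$. Then $\log(a+L)$ oscillates by at most $\varepsilon$ on each dyadic interval of length $2^{-J}$. Moreover $2^J\le C(1+\Xi/\sqrt a)^4$.

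The choice $a=1$ gives (ii). For (iii), take $\varepsilon=1$ and note that $J$ is bounded on $\{\Xi\le\sqrt a\}$. •

### 5.2 Deviation inequality for the local time

**Proposition 5.2** *Grant assumption 2.1, and suppose that $\sigma_s\le\bar\sigma$ whenever $|X_s|\ge M_0$, where $\bar\sigma\in[\sigma_0,\sigma_1]$. Put $\alpha=2\gamma/\bar\sigma^2$. Then for $n\ge1$,*
$$P(L^0\le n)\le Cn\frac{\Lambda_t(\alpha)}t,\qquad P\big(\inf_KL\le n\big)\le Cn\frac{\Lambda_t(\alpha)}t+Ce^{-n}.$$

**Proof** Let $\psi(y)=-2b_0/\sigma_0^2$ on $[0,M_0)$ and $\psi(y)=\alpha/y$ for $y\ge M_0$. With $R=2M_0\sqrt t$, put
$$f(y)=\frac2{\sigma_0^2}\int_y^{2R}\exp\Big(-\int_y^z\psi\Big)dz\quad(0\le y\le R),\qquad F(y)=\int_0^{|y|}f .$$
Then $f\ge0$ and $f'=\psi f-2/\sigma_0^2$. The assumptions give $\frac12\sigma_s^2\psi(|X_s|)+b(X_s)\operatorname{sgn}X_s\le0$. Therefore
$$\tfrac12\sigma_s^2F''(X_s)+b(X_s)F'(X_s)\le-1$$
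for almost every $s$ with $0<|X_s|<R$.

Direct integration gives $f(0)\le C\Lambda_t(\alpha)$. Also $F(x)\le f(0)$, because $f$ decreases on $[0,1]$. Finally $\alpha\le2b_0M_0/\sigma_0^2$, so $f\ge cR$ on $[R/2,R]$ and $F(R)\ge ct$.

Let $T$ be the first time $s$ at which $s=t$, $|X_s|=R$ or $L_s^0>n$. The Itô–Tanaka formula yields
$$E[T+F(X_T)]\le F(x)+f(0)\,EL_T^0\le2nf(0).$$
On $\{L_t^0\le n\}$ we have $T=t$ or $|X_T|=R$, so that $T+F(X_T)\ge ct$. Markov's inequality gives the first claim. The second follows from the first and proposition 5.1 (iii) with $a=n$. •

The order $t/\Lambda_t$ is attained when the volatility is maximal.

**Proposition 5.3** *In the example of section 2.1, suppose that $\sigma\equiv\sigma_1$. Then $E_\vartheta L^y\le Ct/\Lambda_t$ for all $x,y\in K$ and $|\vartheta|\le b_0$.*

**Proof** The function $m(z)=\exp(2\sigma_1^{-2}\int_0^zb_\vartheta)$ lies between two constant multiples of $(1\vee|z|)^{-2\gamma/\sigma_1^2}$. Let $R=2\sqrt t$. Define $F$ by $F(y)=0$ and
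$$F'(z)=\frac1{m(z)}\int_z^Rm\quad\text{on }(y,R),\qquad F'(z)=-\frac1{m(z)}\int_{-R}^zm\quad\text{on }(-R,y),$$
with $F'=0$ for $|z|\ge R$. Then $|F'|\le CR$, so $0\le F\le Ct$.

Away from $y$ we have $\frac12\sigma_1^2F''+b_\vartheta F'=-\frac12\sigma_1^21_{(-R,R)}$ almost everywhere. At $y$, the function $F'$ jumps by $m(y)^{-1}\int_{-R}^Rm\ge c\Lambda_t$. The Itô–Tanaka formula gives $c\Lambda_tE_\vartheta L^y\le2\sup F+\sigma_1^2t\le Ct$. •

## 6 Control of $A_t$

**End of the proof of theorem 4.1 (b)** Put $n=\sigma_1^2\sqrt t\ge1$. By (2.1), $\inf_KL\le n$ on $A_t^c$. If the inequality of proposition 5.1 (iii) also holds with $a=n$, then $\sup_KL\le2C_0n$, and hence $t\|b_K\|_t^2\le Cn$. In any case $\|b_K\|_t\le b_0$.

By proposition 5.2 with $\bar\sigma=\sigma_1$,
$$E\big[t\|b_K\|_t^2;A_t^c\big]\le Cn\,P(L^0\le2C_0n)+Cte^{-n}\le C\Lambda_t .$$
Since $\hat b=0$ on $A_t^c$, this completes (b). •

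**Proof of theorem 4.1 (c)** Constants may now depend on $\gamma$. Put
$$\beta=\tfrac12+\gamma/\sigma_1^2\in(\tfrac12,1),\qquad a=\frac{\sigma_1^2\sqrt t}{4C_0},\qquad R=2M_0\sqrt t .$$
Consider three successive events.

1. The local time at $0$ exceeds $a$ before time $t$. By proposition 5.2, the probability of this tends to one.
2. From that moment, the process gains at most $a$ of local time at $0$ before leaving $(-R,R)$. The local time gained is exponentially distributed. Let $S$ be the scale function with $S(0)=0$ and $S'(0)=1$. By Tanaka's formula for $|S(X)|$, the mean is at most $\max|S(\pm R)|\le Ct^\beta$. So this event has conditional probability at least $cat^{-\beta}$.
3. Starting from $\pm R$, the process stays outside $[-R/2,R/2]$ for a time $t$. In that region the drift is $-\gamma/y$. By Brownian scaling, the probability of this event is a positive constant.

By the strong Markov property, $P(a<L^0\le2a)\ge ct^{1/2-\beta}$.

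Apply proposition 5.1 (iii) with $a/(2C_0)$ in place of $a$. Outside an event of probability at most $Ce^{-c\sqrt t}$, the condition $a<L^0\le2a$ implies
$$\frac a{2C_0}\le\inf_KL\le\sup_KL\le3C_0a<\sigma_1^2\sqrt t .$$
Here (2.1) holds with equality on the left, so $A_t$ fails. Then $\hat b=0$ and $\|\hat b-b_K\|_t^2\ge ct^{-1/2}$. The risk is therefore at least $ct^{-\beta}$ for large $t$. •

## 7 Proof of proposition 4.3

We approximate $1+L$ by a step function with a short description, and then mix over all such functions.

Fix a point $y_0\in K$ and a number $a\ge1$. A *profile* $w$ consists of an integer $J\ge0$ and integers $k_1,\dots,k_{2^J}$ with $|k_{i+1}-k_i|\le1$. We also write $w$ for the function equal to $e^{\varepsilon k_i}$ on the $i$-th dyadic interval of length $2^{-J}$. Let $i_0$ index the first of these intervals that contains $y_0$.

Let $q$ be the probability on $\mathbb Z$ proportional to $(1+|k-\lfloor\varepsilon^{-1}\log a\rfloor|)^{-1-\varepsilon}$. Put
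$$\pi(w)=2^{-J-1}\,3^{-2^J}\,q(k_{i_0}),$$
so that $\sum_w\pi(w)\le1$.

Now take $J$ from proposition 5.1 (ii). Let $k_i$ be the integer part of the minimum of $\varepsilon^{-1}\log(1+L)$ on the $i$-th closed interval. Neighbouring intervals share an endpoint, so this defines a random profile $\hat w$. It satisfies
$$\hat w\le1+L\le e^{2\varepsilon}\hat w\quad\text{on }K.\tag{7.1}$$
Since $E2^J\le C$, Jensen's inequality gives
$$E\log\frac1{\pi(\hat w)}\le C+(1+\varepsilon)\log\Big(1+E\Big|\log\frac{1+L^{y_0}}a\Big|\Big).\tag{7.2}$$

Choose $y_0=0$ and $a=t$. By proposition 5.1 (i), the positive part of $\log((1+L^0)/t)$ has bounded mean. By proposition 5.2, its negative part exceeds $u$ with probability at most $C\Lambda_te^{-u}$. So its absolute value has mean at most $C+\log\Lambda_t$. The right-hand side of (7.2) is therefore at most $C+(1+\varepsilon)\log\log(3\Lambda_t)$.

Fix a basis of $S_m+S_n$, and let $v$ be the vector of the values of $\nu$ on it. For a weight $u\ge0$, let $G_u$ be the Gram matrix of this basis in $L^2(K,u\,dy)$. For each deterministic $f$, the variable $\exp(\nu(f)-\frac12\int f^2L)$ has mean at most one.

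For a deterministic profile $w$, integrate this variable against the centred Gaussian law with covariance $(\varepsilon G_w)^{-1}$ on the coordinates of $f$. The result is
$$Z_{w,n}=\Big(\frac{\det(\varepsilon G_w)}{\det(\varepsilon G_w+G_L)}\Big)^{1/2}\exp\Big(\tfrac12v^{\top}(\varepsilon G_w+G_L)^{-1}v\Big),$$
and $EZ_{w,n}\le1$. Hence $Z=\sum_{w,n}\pi(w)e^{-D_n}Z_{w,n}$ has mean at most $\Sigma$. Put
$$H=\log(1+Z)+\log\frac1{\pi(\hat w)} .$$
Then $EH$ satisfies the stated bound, and $\log Z_{\hat w,n}\le H+D_n$ for all $n$.

By (7.1), the matrix $\varepsilon G_{\hat w}+G_L$ is at most $(1+\varepsilon)G_{1+L}$, and also at most $(\varepsilon+e^2)G_{\hat w}$. Therefore
$$\log Z_{\hat w,n}\ge\frac{Q(S_m+S_n)}{2(1+\varepsilon)}-\frac{D_m+D_n}2\log\Big(1+\frac{e^2}\varepsilon\Big).$$
Comparing the two bounds on $\log Z_{\hat w,n}$ proves the proposition. •

**Remark 7.1** Inequality (7.2) shows why section 3 has to leave the Markov class. If $\sigma_s=\sigma(X_s)$ with $\sigma$ locally Lipschitz, then $p(u)=P(L^x>u)$ satisfies $p(u+v)\le p(u)p(v)$ by the strong Markov property. For a median $\mu>0$ of $L^x$ and integers $j\ge1$, this gives $p(j\mu)\le2^{-j}$ and $p(\mu/(2j))\ge2^{-1/j}$. Hence $E|\log(L^x/\mu)|\le C$, and (7.2) is bounded for $y_0=x$ and $a=1+\mu$. The iterated logarithm in theorem 4.1 (a) then disappears.
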